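# Exact minimax denoising by shortest code length under a generalized Gaussian prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that denoising by shortest code length under the generalized Gaussian (GGD) model is asymptotically minimax, with the exact constant. The shape and scale of the prior and the noise level are fitted together. Each coefficient is then estimated by its posterior mean, rounded to a fixed fraction of the fitted noise level. This one estimator attains the minimax risk on every $\ell_p$ ball, $0<p<2$, throughout the sparse range of the Donoho–Johnstone formula. For a known noise level no rounding is needed, and fitting each wavelet subband gives the minimax rate on Besov balls without logarithmic loss. Optimality is lost if the shape is kept away from zero, or if the posterior mode replaces the mean. The positive results follow from a finite sample inequality for general classes of priors, which also covers the horseshoe and fully Bayesian estimators.

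# 1. Introduction

This paper determines the risk of a code length principle for sparse Gaussian data. Our starting point is the thesis of Fossgaard [Fos05]. It describes wavelet coefficients by a GGD prior, estimates the prior and the noise level from the data, and judges the resulting estimators by experiment. We ask whether a prior chosen for its ability to compress the data also removes the noise optimally, when the signal is an arbitrary sparse vector and not a sample from that prior. For the GGD family the answer is yes.

## 1.1. Recovering sparse coefficients from noisy data

After an orthogonal wavelet transform the data are

$$x=\theta+\sigma z\in\mathbb R^n, \tag{1.1}$$

where $z$ is standard white Gaussian noise. Sparsity is measured by the balls

$$\Theta_p(k)=\Big\{\theta:\ \sum_i|\theta_i/\sigma|^p\le k\Big\},\qquad 0<p<2 .$$

Suppose that

$$k/n\to0,\qquad k\,(\log(n/k))^{-p/2}\to\infty. \tag{1.2}$$

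Donoho and Johnstone [DJ94] proved that then, with $\sigma,p,k$ known,

$$\inf_{\hat\theta}\sup_{\Theta_p(k)}E\|\hat\theta-\theta\|^2=(1+o(1))\,\sigma^2k\,(2\log(n/k))^{1-p/2}. \tag{1.3}$$

## 1.2. Code lengths and fitted prior distributions

The GGD density is proportional to $\exp(-\beta|t|^\nu)$. It has been a standard model for wavelet coefficients since [Mal89], and it underlies the denoising methods of [SA96, ML99, CYV00] and the Bayesian bridge [PSW14].

Code length principles [Ris00, HY00, Fos05] propose to set all unknown quantities by compressing the data. This does not automatically give a good estimator. The criterion of [Ris00] retains much of the noise at low signal to noise ratios [Fos05, RMR09], and [Fos05] reports overfitting when the prior is fitted to the selected coefficients. The GGD also lacks both features normally used to prove optimality under sparsity: it has no atom at zero, and all its moments are finite.

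## 1.3. Connecting fitted priors to minimax risk

For known $\sigma$, the constant in (1.3) is attained adaptively by false discovery rate thresholding [ABDJ06] and by nonparametric empirical Bayes estimation [JZ09], in ranges where $k$ exceeds a power of $\log n$. Exact adaptation on Besov balls is obtained in [Zha05].

For parametric priors the closest results are these:

- Johnstone and Silverman [JS04] fit the weight of a spike and slab prior by marginal likelihood and obtain optimal rates.
- The fitted horseshoe attains the rate $k\log n$ on vectors with $k$ nonzero entries [PSV17].
- Exact constants for priors with polynomial tails are obtained in [GC17] with a scale tuned to $k$, and for posterior contraction in [Son20] with a specially designed prior. Unknown variances are considered in [BG26].
- For GGD priors of fixed shape, the posterior under the Laplace prior contracts too slowly on sparse vectors [CSV15]. Besov rates for $1\le\nu\le2$ are studied in [AS24].

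We know of no earlier minimax theorem for a GGD prior with fitted shape. Nor do we know of one giving the constant in (1.3) when a prior and the noise level are fitted jointly by marginal likelihood.

## 1.4. Organization of the paper

Chapter 2 defines the principle and states the general risk bound. Chapter 3 applies it to GGD priors and contains the main result, Theorem 3.2. Chapter 4 treats wavelet subbands. The longer proofs are in the appendices.

# 2. Development of a risk bound for the code length principle

## 2.1. Definition of problem and estimator

In this chapter the noise may be colored. We assume that $z$ in (1.1) is centered Gaussian, with unit variances and covariance matrix at most $K$ times the identity. Here $K\ge2$ is a constant. The estimator does not use the correlations.

Let $\phi$ be the standard normal density. For a prior $G$, expressed in units of the noise level, define the marginal density and the posterior mean by

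$$m_G(u)=\int\phi(u-t)\,dG(t),\qquad \delta_G(u)=\frac{1}{m_G(u)}\int t\,\phi(u-t)\,dG(t).$$

A *model* is a pair $(G,s)$, with density $m_{G,s}(x)=s^{-1}m_G(x/s)$. Let $\mathcal G$ be a class of priors and $I$ a set of noise levels containing $\sigma$. We select the model with the shortest code,

$$(G^*,s^*)\in\operatorname*{arg\,min}_{G\in\mathcal G,\ s\in I}\ -\sum_{i=1}^n\log m_{G,s}(x_i), \tag{2.1}$$

assuming that a measurable minimizer exists. The estimator is

$$\theta^\sharp_i=s^*\,Q\big(\delta_{G^*}(x_i/s^*)\big). \tag{2.2}$$

There are two cases.

- *Known noise level:* $I=\{\sigma\}$ and $Q$ is the identity.
- *Unknown noise level:* $I$ is an interval, and $Q$ rounds to the nearest multiple of an arbitrary fixed $\Delta\in(0,1]$.

Neither (2.1) nor (2.2) depends on how the models are parameterized.

## 2.2. Outline of the strategy

Suppose that about $d$ coefficients are large, and put $L=\log(n/d)$. The many small coefficients force the fitted density to be close to the noise density. Its height in the tails can therefore not be much above $e^{-L}$. If one member of the class reaches this height, then the fitted density must reach it as well at most of the large observations, since otherwise its code would be longer.

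Finally, the squared shrinkage $(\delta_G(u)-u)^2$ is at most twice the code length of $u$. This turns $L$ nats into a squared error $2L$, which is the constant in (1.3).

## 2.3. The model class and the risk bound

Write $\bar G(t)=G(\{u:|u|>t\})$ and $v(G)=\int\min(t^2,1)\,dG(t)$, and let $c_G$ be the characteristic function of $G$. Put

$$\ell(t)=L\big((1+t)^{1/L}-1\big),\qquad t\ge0 .$$

This function is concave and lies between $\log(1+t)$ and $t$. It is at most $2\log(1+t)$ when $1+t\le e^L$.

**Theorem 2.1** (Risk of the shortest code). *There is a constant $C$, depending only on $K$ and $\Delta$, with the following property. Let $1\le d\le n/C$ and $L=\log(n/d)$. Assume:*

1. *(Shape of priors) Every $G\in\mathcal G$ is symmetric and unimodal.*
2. *(Regularity of tails) $\bar G(t)\le K\big(\bar G(2t)+v(G)^4\big)$ for all $G\in\mathcal G$ and $t\ge1$.*
3. *(Separation from noise; required only for unknown $\sigma$) For all $G\in\mathcal G$ and all $\omega$ with $c_G(\omega)\ge1-1/K$,*
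$$c_G(2\omega)-c_G(\omega)^4\ge K^{-1}(1-c_G(\omega))^2 .$$
4. *(Size of the class) There are $N$ even probability densities such that every $m_{G,s}$ is pointwise at most $e^{1/n}$ times one of them.*
5. *(One good code) Some $G_0\in\mathcal G$ satisfies $v(G_0)\le Ke^{-L}$ and, for all $u$,*
$$m_{G_0}(u)\ge e^{-L}L^{-K}e^{-K\ell(|u|)} .$$

*Let $\theta$ satisfy*

$$\sum_i\min(\theta_i^2/\sigma^2,\,2L)\le2dL,\qquad D:=\sum_{\theta_i^2>\sigma^2L/2}\ell(|\theta_i|/\sigma)\le n. \tag{2.3}$$

*Then*

$$\big(E\|\theta^\sharp-\theta\|^2\big)^{1/2}\le\Big(\sum_{|\theta_i|\le4\sigma\sqrt L}\min(\theta_i^2,2\sigma^2L)\Big)^{1/2}+C\sigma\big(d\log L+D+\log(nN)\big)^{1/2}. \tag{2.4}$$

*Proof.* See Appendix C. ∎

**Corollary 2.2** (Fully Bayesian version). *Let $\sigma$ be known and assume the conditions of Theorem 2.1. Suppose that a hyperprior on $\mathcal G$ gives mass at least $n^{-K}$ to the priors $G_0$ satisfying condition 5. Then (2.4) also holds for the posterior mean of $\theta$ in the hierarchical white noise model.*

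*Proof.* See the end of Appendix C. ∎

### Comments on Theorem 2.1

1. The estimator does not involve $d$, so the bound may be optimized over all $d$ for which the hypotheses hold.
2. Let $\log N=O(\log n)$, $d\to\infty$ and $d/n\to0$. If $\theta$ has at most $d$ nonzero entries, of size at most $\sigma e^{o(L)}$, the risk is at most $(2+o(1))\sigma^2d\log(n/d)$. If their sizes exceed $4\sigma\sqrt L$ and are at most $\sigma L^{O(1)}$, it falls to $O(\sigma^2(d\log L+\log n))$.
3. The noise assumption covers the rescaled coefficients of deconvolved data in a basis that nearly diagonalizes the noise, as in [KM03] and [Fos05, Chapter 4]. The loss in (2.4) is then measured in the rescaled coordinates.

# 3. Applying the principle to GGD priors

## 3.1. Preliminaries

With $a=1/\nu$, the GGD density is

$$g(t)=\frac{\beta^a}{2\Gamma(a+1)}\exp(-\beta|t|^\nu).$$

We minimize the code length over the compact set

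$$1/n\le\nu\le\bar\nu,\qquad e^{-n}\le\beta\le n,\qquad s\in I. \tag{3.1}$$

Here $\bar\nu\in[1,2]$ is fixed. For unknown $\sigma$ we require $\bar\nu<2$, since a Gaussian prior cannot be distinguished from noise. In that case $I$ is any closed interval containing $\sigma$ whose endpoints have ratio at most $e^n$.

Under $g$, the variable $Y_a=\beta|t|^\nu$ has the gamma distribution with shape $a\ge1/2$. The Chernoff bound gives $P(Y_a>w)\le2^ae^{-w/2}$. The Paley–Zygmund inequality gives $P(Y_a\ge a/2)\ge1/12$. Hence

$$\bar G(t)\le2^ae^{-\beta t^\nu/2},\qquad v(G)\ge\tfrac1{12}\min\{1,(a/2\beta)^{2a}\}. \tag{3.2}$$

## 3.2. The conditions on the model class for GGD priors

**Proposition 3.1.** *There are $K$ and $L_0$, depending only on $\bar\nu$, such that the class (3.1) satisfies conditions 1–5 for all $L\in[L_0,\log n]$, with $N=O(n^8)$. The uniform hyperprior on $(1/\nu,\log\beta)$ satisfies the hypothesis of Corollary 2.2.*

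*Proof.* Condition 1 is clear.

*Condition 2.* Put $w=\beta t^\nu$, so that $w\ge\beta$. The gamma density $f$ satisfies $f(y+r)\ge f(y)e^{-r(1+1/(2y))}$ for $r\ge0$. Its hazard rate at $y$ is therefore at most $1+1/(2y)$. If $w\le200a$, then

$$\log\frac{\bar G(t)}{\bar G(2t)}\le(2^\nu-1)w+\frac\nu2\log2\le\frac32\nu w+1\le301 .$$

If $w>200a$, then $8a\log(2w/a)\le w/4$, and (3.2) gives $\bar G(t)\le e^{-w/4}\le(12v(G))^4$.

*Condition 3.* Put $u(t)=1-\cos\omega t$ and $\bar u=\int u\,dG=1-c_G(\omega)$. Since $\cos2\omega t=1-4u+2u^2$,

$$c_G(2\omega)-c_G(\omega)^4\ge2\int u^2\,dG-6\bar u^2. \tag{3.3}$$

It suffices to show that $\int u^2dG/\bar u^2$ stays above a number greater than $3$ when $\bar u$ is small.

For a Laplace law, $c_G(\omega)=1/(1+b^2\omega^2)$ gives $\int u^2dG=6\bar u^2/(1+3\bar u)$, which is convex in $\bar u$. For $\nu\le1$ the function $e^{-\beta t^\nu}$ is completely monotone, so $G$ is a mixture of Laplace laws. Jensen's inequality then gives $\int u^2dG\ge6\bar u^2/(1+3\bar u)$.

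For $1\le\nu\le\bar\nu$ we may take $\beta=1$, because condition 3 is invariant under dilation. Uniformly in these $\nu$, $\bar u\to0$ forces $\omega\to0$, and the ratio tends to the kurtosis

$$\frac{\Gamma(5a)\Gamma(a)}{\Gamma(3a)^2}=\prod_{j\ge0}\Big(1-\frac{4a^2}{(3a+j)^2}\Big)^{-1}.$$

This increases strictly with $a$ and equals $3$ at $a=1/2$. Since $a\ge1/\bar\nu>1/2$, condition 3 follows.

*Condition 4.* Round $a$ up to $a'$ and $\log\beta$ down to $\log\beta'$, on grids of mesh $\varepsilon$. The logarithm of the normalizing constant changes by $O(n\varepsilon)$. The difference $\beta'|t|^{1/a'}-\beta|t|^{1/a}$ is nonpositive for $|t|\ge1$, and at most $\beta(a'/a-1)\le2n\varepsilon$ for $|t|<1$. Taking $\varepsilon$ a small multiple of $n^{-2}$ gives $g\le e^{1/(2n)}g'$.

By unimodality, $m_{G,s}\le(s'/s)\,m_{G,s'}$ for $s'\ge s$. So we may round $\log s$ up on a grid of mesh $1/(2n)$. There are $O(n^8)$ rounded models.

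*Condition 5.* Take any parameters with

$$\frac L{e-2}\le a\le\frac L{e-2}+1,\qquad ea\le\beta\le ea+1. \tag{3.4}$$

Stirling's formula gives $g(1)\asymp a^{-1/2}e^{-(e-2)a}\asymp L^{-1/2}e^{-L}$. Since $a(t^{1/a}-1)\ge\log t$, we have for all $t>0$

$$g(t)=g(1)\exp\big(-\beta(t^{1/a}-1)\big)\le g(1)\,t^{-\beta/a}.$$

For large $L$ the exponent $\beta/a$ lies in $[e,2.8]$, inside the interval $(1,3)$. Hence $v(G)=O(e^{-L})$. Also $a\ge L$, and $a(t^{1/a}-1)$ decreases in $a$. Therefore

$$m_G(u)\ge\tfrac12g(1+|u|)\ge\tfrac12g(1)e^{-3\ell(|u|)} .$$

Finally, the region (3.4) has hyperprior mass at least a constant times $n^{-3}$. ∎

The last step explains why the GGD can adapt to sparsity. With a shape of order $1/L$, it behaves near the noise level like a power law of height about $e^{-L}$.

## 3.3. The exact risk on sparse balls

**Theorem 3.2** (Exact adaptive minimaxity). *Let the noise be white, with known or unknown level. Let $\theta^\sharp$ be the estimator (2.2) for the GGD class (3.1). For every $0<p<2$ and every sequence $k=k_n$ satisfying (1.2),*

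$$\sup_{\theta\in\Theta_p(k)}E\|\theta^\sharp-\theta\|^2=(1+o(1))\,\sigma^2k\,(2\log(n/k))^{1-p/2},$$

*uniformly in $\sigma\in I$. For known $\sigma$ the same holds for the fully Bayesian posterior mean with the hyperprior of Proposition 3.1.*

*Proof.* The lower bound is (1.3). For the upper bound, let $L$ be the large solution of

$$k=ne^{-L}(2L)^{p/2},\qquad\text{and put } d=ne^{-L}. \tag{3.5}$$

By (1.2), $L\sim\log(n/k)\to\infty$ and $d\to\infty$. On $\Theta_p(k)$,

$$\sum_i\min(\theta_i^2/\sigma^2,2L)\le k(2L)^{1-p/2}=2dL .$$

We have $t\ell'(t)/\ell(t)\le1/L+1/\ell(t)$. So for large $L$, the ratio $\ell(t)/t^p$ decreases on $t\ge\sqrt{L/2}$. Thus

$$D\le k\,(L/2)^{-p/2}\,\ell\big(\sqrt{L/2}\big)=O(d\log L).$$

Also $\log(nN)=O(\log n)=O(L+\log d)=o(dL)$. Theorem 2.1, or Corollary 2.2, now bounds the risk by $(1+o(1))\,2\sigma^2dL$. ∎

**Corollary 3.3** (Priors with power tails). *Let $g$ be a symmetric unimodal density with $g(t)\asymp t^{-1-\gamma}$ for $t\ge1$, where $0<\gamma<2$. Theorem 3.2 holds for the class of densities $b^{-1}g(t/b)$, $|\log b|\le n$, with the hyperprior taken uniform in $\log b$. In particular it holds for the horseshoe and Cauchy priors.*

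*Proof.* We have $\bar G(t)\asymp(1+t/b)^{-\gamma}$, which gives condition 2. When $\bar u$ in (3.3) is small, both $\bar u$ and $\int u^2dG$ are of order $|b\omega|^\gamma$, which gives condition 3. Rounding $\log b$ and $\log s$ upwards gives condition 4. Any $b$ with $b^\gamma\asymp e^{-L}$ satisfies condition 5. The proof of Theorem 3.2 then applies unchanged. ∎

## 3.4. The role of the shape and of the posterior mean

In applications the shape is often fixed, or confined to an interval such as $[0.5,1]$. The mean is also often replaced by the posterior mode, which for given hyperparameters is the estimator of [ML99] and the invariant estimator of [Fos05]. Either change destroys the conclusion of Theorem 3.2.

**Proposition 3.4.** *Consider the setting of Theorem 3.2.*

*(a) Restrict $\nu$ in (3.1) to a nonempty closed set whose minimum $\nu_n$ satisfies $\nu_n\log(n/k)\to\infty$. Then the maximal risk of $\theta^\sharp$ on $\Theta_p(k)$, divided by the minimax risk, tends to infinity.*

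*(b) Keep the class (3.1), but use the posterior mode in (2.2). Then this ratio has lower limit at least $1.1^{\,1-p/2}$.*

*Proof.* See Appendix D. ∎

# 4. The principle applied to wavelet subbands

## 4.1. The risk on Besov balls

Let subband $j$ contain $n_j=2^j$ coefficients, for $0\le j<\log_2n$. Suppose they are observed in white noise of known level $\sigma=n^{-1/2}$. Apply (2.1) and (2.2) separately in each subband, always with the ranges (3.1) defined by the total size $n$.

**Corollary 4.1.** *Fix $R>0$, $0<p<\infty$ and $\alpha>\max(0,1/p-1/2)$. Uniformly over all $\theta$ such that*

$$\Big(2^{-j}\sum_l|\theta_{jl}|^p\Big)^{1/p}\le R\,2^{-j(\alpha+1/2)}\quad\text{for every }j,$$

*we have $E\|\theta^\sharp-\theta\|^2=O(n^{-2\alpha/(2\alpha+1)})$. This is the minimax rate [DJ98].*

*Proof.* Decreasing $p$ enlarges the ball, so we may assume $p<2$ while keeping $\alpha>1/p-1/2$. Put $\kappa=p(\alpha+1/2)>1$, and define $j_0$ by $2^{j_0(\alpha+1/2)}=R\sqrt n$. Subband $j$ lies in $\Theta_p(k_j)$, where $k_j=n_j2^{-\kappa(j-j_0)}$. We work in units of $\sigma$.

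By inequality (A.6) below and (2.1), the loss in a subband is at most

$$2\|z\|^2+4\sum_i\log\frac{\phi(0)}{m_G(x_i)}$$

for every $G$ in the class. Take $\nu=\min(p,1)$ and $\beta=(1+k_j/n_j)^{-\nu/p}$. Jensen's inequality gives $\beta\sum_i|\theta_i|^\nu\le n_j$. Since $m_G(u)\ge g(1+|u|)/2$, the risk is $O(n_j\log(2+k_j/n_j))$. For any constant $j_1$, these bounds sum to $O(2^{j_0})$ over $j\le j_0+j_1$.

For $j>j_0+j_1$ with $j_1$ large, apply Theorem 2.1 as in the proof of Theorem 3.2. If (3.5) gives $d<1$, first enlarge $k_j$ so that $d=1$. The risk is

$$O\big(k_j\log(n_j/k_j)+\log n\big)=O\big(2^{j_0}(j-j_0)2^{-(\kappa-1)(j-j_0)}+\log n\big).$$

In the original units, the total risk is $O(\sigma^2(2^{j_0}+\log^2n))$. ∎

## 4.2. Discussion

Our theorems concern the marginal code (2.1), which describes all the coefficients. They do not analyze the subset selection criterion of [Fos05]. We have not optimized the constants in the remainder of (2.4). We also do not know whether rounding can be omitted when the noise level is fitted.

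# Appendix A. Notation and auxiliary inequalities

We rescale so that $\sigma=1$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$ and $\Delta$. We assume that $L$ is large, and hence so is $n\ge e^L$. Write $H(m)^2=\int(\sqrt m-\sqrt\phi)^2$.

Call an index $i$ *small* if $\theta_i^2\le L/2$, and *large* otherwise. By (2.3), there are at most $4d\le n/2$ large indices.

**The noise.** The Gaussian Hölder inequality [CDP15, Theorem 1] applies to any centered Gaussian vector with unit variances and covariance at most $K$ times the identity. It gives, for nonnegative functions $f_i$,

$$E\prod_if_i(z_i)^{1/K}\le\prod_i\big(Ef_i(z_i)\big)^{1/K}. \tag{A.1}$$

For white noise this is just Jensen's inequality.

For an even function $f$ we have $Ef(x_i)=\int f\psi_i\phi$, where $\psi_i(u)=e^{-\theta_i^2/2}\cosh(\theta_iu)$. Moreover $\int\psi_i\phi=1$, and

$$\chi_i^2:=\int(\psi_i-1)^2\phi=\cosh(\theta_i^2)-1\le\theta_i^4e^{\theta_i^2}.$$

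By the Cauchy–Schwarz inequality, for every constant $c$,

$$Ef(x_i)\le\int f\phi+\chi_i\Big(\int(f-c)^2\phi\Big)^{1/2}. \tag{A.2}$$

Put $X=\sum_{\rm small}\chi_i$. By (2.3), $X\le2dLe^{L/4}$, so

$$LX^2/n\lesssim d. \tag{A.3}$$

**The priors.** A symmetric unimodal law is a mixture of centered uniform laws, possibly with an atom at zero. It follows that $m_G$ is even and nonincreasing on $[0,\infty)$, and that

$$1-c_G(\omega)\asymp\int\min(\omega^2t^2,1)\,dG(t). \tag{A.4}$$

Symmetry gives

$$\frac{m_G(u)}{\phi(u)}=\int\cosh(ut)e^{-t^2/2}dG\ge1-v(G),\qquad\delta_G(u)=\frac{\int t\sinh(ut)e^{-t^2/2}dG}{\int\cosh(ut)e^{-t^2/2}dG}. \tag{A.5}$$

Since also $\delta_G(u)=u+m_G'(u)/m_G(u)$, we have $|\delta_G(u)|\le|u|$.

Apply Jensen's inequality under the posterior to $e^{(t-u)^2/2}$ and to $e^{(t-u)^2/4}$. This gives

$$(\delta_G(u)-u)^2\le2\log\frac{\phi(0)}{m_G(u)}, \tag{A.6}$$

$$(\delta_G(u)-u)^2\le4\log\frac{e^{-(|u|-1)^2/4}+\bar G(1)}{m_G(u)}\qquad(|u|\ge1). \tag{A.7}$$

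Inequality (A.6) is known; see [JZ09]. The next lemma adapts the likelihood ratio argument of [BC91, WS95] to coordinates with small nonzero means.

**Lemma A.1.** *Assume condition 4 and the first inequality in (2.3). There is a random variable $V\ge0$, with $EV\lesssim d+\log(1+N)$, such that every model density $m$ satisfies*

$$\sum_{\rm small}\log\frac{m(x_i)}{\phi(x_i)}\le V-\frac n8H(m)^2 .$$

*Proof.* Let $m'$ be one of the $N$ densities in condition 4, and put $h'=H(m')$. Taking $f=\sqrt{m'/\phi}$ and $c=1$ in (A.2) gives $Ef(x_i)\le1-h'^2/2+h'\chi_i$. The product of these expectations over small $i$ is at most

$$\exp(-nh'^2/4+h'X)\le\exp(-nh'^2/8+2X^2/n).$$

By (A.1), the variable

$$\xi(m')=\exp\Big\{\frac1{2K}\Big(\sum_{\rm small}\log\frac{m'(x_i)}{\phi(x_i)}+\frac{nh'^2}4-\frac{4X^2}n\Big)\Big\}$$

has mean at most one.

If $m\le e^{1/n}m'$, then $\int\sqrt{mm'}\ge e^{-1/(2n)}$. Hence $\int(\sqrt m-\sqrt{m'})^2\le1/n$, and so $h'^2\ge H(m)^2/2-1/n$. The required inequality therefore holds with

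$$V=2+4X^2/n+2K\log\Big(1+\sum_{m'}\xi(m')\Big).$$

Jensen's inequality and (A.3) bound $EV$. ∎

# Appendix B. Models close to the noise density

For small $h>0$ put $T=2\sqrt{\log(1/h)}$, so that $e^{-T^2/2}=h^2$. Define

$$F_h(x)=\min\big\{x^2,\ h^2e^{2|x|}+h^4e^{x^2}\big\}.$$

This function increases with $h$. We claim that

$$\int F_h\phi\lesssim h^2,\qquad\int F_h^2\phi\lesssim T^2h^2. \tag{B.1}$$

The term $h^2e^{2|x|}$ satisfies both bounds. For $\min(x^2,h^4e^{x^2})$, split the integrals at $\tau=(T^2+2\log T)^{1/2}$, and use

$$\int_{|x|\le\tau}h^4e^{x^2}\phi\lesssim\frac{h^4e^{\tau^2/2}}\tau\le h^2,\qquad\int_{|x|>\tau}x^{2j}\phi\lesssim\tau^{2j-1}\phi(\tau)\lesssim T^{2j-2}h^2\quad(j=1,2).$$

**Lemma B.1.** *Assume conditions 1–3. There is $\eta>0$, depending only on $K$ and $\Delta$, such that $H(m_{G,s})\le h\le\eta$ implies:*

*(i) $|s-1|+v(G)\lesssim h^{1/2}$, and $v(G)\lesssim h$ if the noise level is known;*

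*(ii) $\bar G(T/8)\lesssim h^2$ and $\bar G(1)\lesssim T^Ch^2$;*

*(iii) $\big(sQ(\delta_G(x/s))\big)^2\lesssim F_h(x)$ for all $x$.*

*Proof.* (i) Since $\int|m_{G,s}-\phi|\le2h$,

$$\big|c_G(s\omega)e^{-s^2\omega^2/2}-e^{-\omega^2/2}\big|\le2h\quad\text{for all }\omega. \tag{B.2}$$

Fix $\omega>0$ by $e^{-\omega^2/2}=1-1/(2K)$. If $s=1$, then $1-c_G(\omega)\lesssim h$, and (A.4) gives $v(G)\lesssim h$.

For unknown noise level and small $\eta$, (B.2) shows that both $c_G(s\omega)$ and $e^{-s^2\omega^2/2}$ are at least $1-1/K$. Compare (B.2) at $2\omega$ with the fourth powers of its terms at $\omega$. This gives $c_G(2s\omega)-c_G(s\omega)^4\lesssim h$. By condition 3, $1-c_G(s\omega)\lesssim h^{1/2}$. Now (B.2) gives $|s-1|\lesssim h^{1/2}$, and (A.4) gives $v(G)\lesssim h^{1/2}$. We take $\eta$ so small that $s\in[0.9,1.1]$, $v(G)\le1/2$ and $T\ge8$.

(ii) We have

$$\tfrac12\bar G(2T)\le\int_{|x|>T}m_{G,s}\le2\int_{|x|>T}\phi+2h^2\le4h^2 .$$

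By condition 2 and (i), $\bar G(t)+h^2\le C(\bar G(2t)+h^2)$ for $t\ge1$. Iterating four times gives the first bound. Iterating $\lceil\log_2(2T)\rceil$ times gives the second.

(iii) Put $u=x/s$, and assume $u\ge0$ by symmetry. Since $|Q(y)|\le2|y|$, the left side of (iii) is always at most $4x^2$. If $u>2T$, then $h^4e^{x^2}\ge e^{x^2/2}\ge x^2$, and the claim follows.

Let $u\le2T$. The denominator of $\delta_G$ in (A.5) is at least $1/2$. In the numerator, the region $|t|\le1$ contributes at most $v(G)e^u$. The rest contributes at most

$$e^{u^2/2}\int_{|t|>1}|t|\,e^{-(|t|-u)^2/2}\,dG(t)\le(u+1)e^{u^2/2}\,\bar G(1). \tag{B.3}$$

For $u\le T/2$ this is $\lesssim T^Ch^{3/2}\lesssim h$.

For $T/2<u\le2T$, split the integral in (B.3) at $|t|=T/4$. The inner part is at most $Te^{-T^2/32}\bar G(1)\lesssim h^2$. On the outer part, unimodality bounds the density of $G$ by $4\bar G(T/8)/T\lesssim h^2/T$. That part is therefore $\lesssim(u+1)h^2/T\lesssim h^2$. Thus

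$$\delta_G(u)\le C(v(G)+h)e^u+Ch^2e^{u^2/2},\qquad0\le u\le2T. \tag{B.4}$$

For known noise level, (i) and (B.4) prove (iii).

For unknown noise level, the first term in (B.4) is $\lesssim h^{1/2}e^{2T}$. It is thus at most $\Delta/4$ when $\eta$ is small. If $Q(\delta_G(u))\ne0$, then $\delta_G(u)\ge\Delta/2$, so $\delta_G(u)$ is at most twice the second term. Finally $|u^2-x^2|\lesssim T^2h^{1/2}\lesssim1$, which proves (iii). ∎

# Appendix C. The risk bound

Write $m^*=m_{G^*,s^*}$, $u_i=x_i/s^*$ and $\mathcal E=d\log L+D+\log(nN)$. Define

$$m_0(x)=\max\big\{(1-Ke^{-L})\phi(x),\ e^{-L}L^{-K}e^{-K\ell(|x|)}\big\}.$$

By condition 5 and (A.5), $m_0\le m_{G_0}$. Hence

$$\sum_i\log m^*(x_i)\ge\sum_i\log m_0(x_i). \tag{C.1}$$

This is the only consequence of minimality that we use.

**Step 1: the fitted density.** Put

$$h^2=H(m^*)^2+\frac{d+\log n}n,\qquad\lambda=\log\frac{nh^2}d\ge0,\qquad e_i=\log\frac{m_0(x_i)}{m^*(x_i)}.$$

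We have $\sum_{\rm small}\log(\phi/m_0)(x_i)\le2Kd$. So (C.1) and Lemma A.1 give

$$\sum_{\rm large}e_i+\frac{nh^2}8\le V+C(d+\log n). \tag{C.2}$$

Next we bound $m^*$ pointwise. For $x\ge1$, let $J=[x-1/x,\,x]$. By unimodality,

$$m^*(x)\le x\int_Jm^*\le2x\Big(\int_J\phi+h^2\Big)\lesssim\phi(x)+xh^2 .$$

Also $m^*(x)\le1/(2|x|)$ for all $x\ne0$. Together these bounds give

$$m^*(x)\lesssim(\phi(x)+h^2)(|x|+1/|x|).$$

On the other hand, $m_0(x)\ge\frac14(\phi(x)+e^{-L})L^{-K}e^{-K\ell(|x|)}$, and $h^2=e^{\lambda-L}$. Put

$$y_i=\log L+\ell(|x_i|)+\log_+(1/|x_i|).$$

We obtain

$$-e_i\le\lambda+Cy_i,\qquad-\log m_0(x_i)\le\min(x_i^2/2,L)+Cy_i. \tag{C.3}$$

There are at most $4d$ large indices, and $4d\lambda\le nh^2/16+Cd$. Adding the negative parts of the $e_i$ to both sides of (C.2) therefore yields

$$\sum_{\rm large}(e_i)_++\frac{nh^2}{16}\le V+C\Big(d+\log n+\sum_{\rm large}y_i\Big).$$

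Since $\ell(|x_i|)\le\ell(|\theta_i|)+|z_i|$ and $x_i$ has a bounded density, $E\sum_{\rm large}y_i\lesssim d\log L+D$. With $r_i=(e_i)_++\lambda+y_i+z_i^2\ge1$, we conclude that

$$E\Big(nh^2+\sum_{\rm large}r_i\Big)\lesssim\mathcal E. \tag{C.4}$$

**Step 2: the event $h>\eta$.** Let $U=\sum_i\log(\phi(0)/m_0(x_i))$. Use the first term in $m_0$ for small indices and the second for large indices. With (2.3) and $dL\le n$, this gives $U\lesssim n+\|z\|^2$. By (C.1),

$$0\le\sum_i\log\frac{\phi(0)}{m_{G^*}(u_i)}\le U-n\log s^* .$$

Thus $s^*\le e^{U/n}$. Now use (A.6), the bound $-2s^2\log s\le1$, and the rounding error of at most $s^*/2$ per coordinate. We get, for all data,

$$\|\theta^\sharp-\theta\|^2\lesssim\|z\|^2+n+(s^*)^2(U+n)\lesssim(n+\|z\|^2)\,e^{C\|z\|^2/n}. \tag{C.5}$$

By (A.1), $E\exp(\|z\|^2/(4K))\le2^{n/(2K)}$. So the event $\|z\|^2>2n$ has probability exponentially small in $n$. By the Cauchy–Schwarz inequality, it contributes $O(1)$ to the expectation of (C.5). Outside this event the loss is $O(n)$. Consequently

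$$E\big[\|\theta^\sharp-\theta\|^2;\ h>\eta\big]\lesssim1+nP(h>\eta)\lesssim1+E(nh^2)\lesssim\mathcal E. \tag{C.6}$$

**Step 3: small indices when $h\le\eta$.** Since $h$ depends on the data, we bound the sums of $F_h$ simultaneously on a grid. Put $h_j^2=2^j(d+\log n)/n$, for those $j\ge0$ with $h_j\le2\eta$. Let $M=16\log n$, and define

$$S_j=\sum_{\rm small}\min\{F_{h_j}(x_i),M\}.$$

Since $h_j^2\ge e^{-L}$, the corresponding $T$ satisfies $T^2\le2L$. By (A.2), (A.3) and (B.1),

$$ES_j\lesssim nh_j^2+\sqrt L\,h_jX\lesssim nh_j^2 .$$

The inequality $e^y\le1+2y$ on $[0,1]$, together with (A.1), gives $E\exp\{(S_j-2ES_j)/(KM)\}\le1$. Hence

$$W=\sum_j(S_j-2ES_j-jKM)_+$$

satisfies $EW\le KM\sum_je^{-j}\lesssim\log n$. As $jM\lesssim nh_j^2$, we have $S_j\lesssim nh_j^2+W$ for every $j$.

Choose $j$ with $h^2\le h_j^2\le2h^2$. Lemma B.1(iii) gives

$$\sum_{\rm small}(\theta_i^\sharp)^2\lesssim nh^2+W+\sum_{\rm small}x_i^2\,1\{x_i^2>M\}.$$

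For small $i$, the event $x_i^2>M$ implies $|z_i|>3\sqrt{\log n}$. The last sum therefore has mean $O(1)$. By (C.4),

$$E\Big[\sum_{\rm small}(\theta_i^\sharp)^2;\ h\le\eta\Big]\lesssim\mathcal E. \tag{C.7}$$

**Step 4: large indices when $h\le\eta$.** Put

$$a_i=\min(|\theta_i|,\sqrt{2L})\,1\{|\theta_i|\le4\sqrt L\}.$$

Since $m_{G^*}(u_i)=s^*m^*(x_i)$ and $s^*\ge0.9$, (C.3) gives

$$-\log m_{G^*}(u_i)\le\min(x_i^2/2,L)+Cr_i. \tag{C.8}$$

We claim that

$$|\delta_{G^*}(u_i)-u_i|\le a_i+C\sqrt{r_i}. \tag{C.9}$$

By (A.6) and (C.8), the left side is at most $\min(|\theta_i|,\sqrt{2L})+C\sqrt{r_i}$. This proves (C.9) if $|\theta_i|\le4\sqrt L$. It also proves it if $|z_i|>\sqrt L$, since then $r_i>L$.

In the remaining case, $|u_i|\ge3\sqrt L/1.1\ge2\sqrt L+1$. By Lemma B.1(ii), the numerator in (A.7) is then $\lesssim L^Ce^{\lambda-L}$. So (A.7) and (C.8) give $(\delta_{G^*}(u_i)-u_i)^2\lesssim r_i$, which proves the claim.

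Multiply (C.9) by $s^*\le1+Ch^{1/2}$, and add the noise and the rounding error. We get

$$|\theta_i^\sharp-\theta_i|\le a_i+C\sqrt{r_i+hL}.$$

Here $\sum_{\rm large}hL\le4dLh\lesssim nh^2+d^2L^2/n\lesssim nh^2+d$.

**Step 5: conclusion.** For small $i$ we have $a_i=|\theta_i|$, so $|\theta_i^\sharp-\theta_i|\le a_i+|\theta_i^\sharp|$. Combining Step 4 with (C.4), (C.6) and (C.7) gives

$$E\sum_i\big(|\theta_i^\sharp-\theta_i|-a_i\big)_+^2\lesssim\mathcal E .$$

Minkowski's inequality now gives (2.4). This proves Theorem 2.1. ∎

**Proof of Corollary 2.2.** Draw $G^*$ from its posterior distribution, and put $s^*=1$. The mixture density of $x$ is at least $n^{-K}\prod_im_0(x_i)$. Hence

$$\rho=\Big(\sum_i\log\frac{m_0(x_i)}{m^*(x_i)}\Big)_+$$

satisfies $P(\rho>K\log n+t\mid x)\le e^{-t}$, and so $E\rho\lesssim\log n$.

Inequality (C.1) holds with $\rho$ subtracted from its right side. This adds $\rho$ to $V$ in Step 1. Since $s^*=1$, it adds only $C\rho$ to the bound (C.5). Thus (2.4) holds for the randomized estimator $\delta_{G^*}(x_i)$. The hierarchical posterior mean is the conditional expectation of this estimator given $x$, so by Jensen's inequality its risk is no larger. ∎

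# Appendix D. Restricted shapes and the posterior mode

We prove Proposition 3.4. Define $d$ and $L$ by (3.5), and fix $b>1$. Let $\theta$ have $\lfloor db^{-p}\rfloor$ entries equal to $\mu=b\sqrt{2L}$, and all other entries zero. Then $\theta\in\Theta_p(k)$ and $\|\theta\|^2\sim b^{2-p}\,2dL$, while the minimax risk is asymptotic to $2dL$.

In both parts, the class contains a model with $s=1$, $\beta=n$ and $1/2\le a\le\log n$. For its prior,

$$v(G)\le\frac{\Gamma(3a)}{\Gamma(a)\,n^{2a}}\le(3a/n)^{2a}=O(1/n).$$

By (A.5) and minimality, $\sum_i\log(m^*/\phi)(x_i)\ge-C$. Lemma A.1 and the bound $m^*(x)\le1/(2|x|)$ give

$$\frac n8H(m^*)^2\le V+C+\sum_{\rm large}\big(x_i^2/2+\log_+(1/|x_i|)+1\big).$$

The right side has mean $O(dL)$. So, with probability tending to one, $H(m^*)^2\le L^2e^{-L}$. We work on this event, and let $a,\beta$ now denote the fitted parameters. Lemma B.1 gives

$$s^*=1+o(1),\qquad v(G^*)\le e^{-L/4+o(L)},\qquad\bar G^*(1)\le e^{-L+o(L)}. \tag{D.1}$$

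By (3.2) it follows that

$$2a\log(2\beta/a)\ge(1/4-o(1))L. \tag{D.2}$$

**Part (a).** Here $a=o(L)$, so (D.2) gives $\beta/L\ge(a/2L)e^{L/(9a)}\to\infty$. By (3.2), $\bar G^*(1)$ is eventually smaller than every fixed power of $e^{-L}$. For $|u|\le2\mu$, (B.3) then gives

$$|\delta_{G^*}(u)|\le1+2(|u|+1)e^{u^2/2}\,\bar G^*(1)\le2 .$$

The proportion of nonzero entries with $|u_i|\le2\mu$ tends to one in probability. Hence the risk is at least $(1-o(1))\|\theta\|^2$. Since $b$ is arbitrary, part (a) follows.

**Part (b).** We show that $\beta\ge1.1L$ for large $n$. Suppose that $\beta<1.1L$. The function $2\gamma\log(2.2/\gamma)$ is less than $0.23$ on $(0,0.025]$, so (D.2) forces $a>0.025L$.

Put $j=\lfloor0.025L\rfloor-1$. The gamma distribution increases stochastically with its shape. The Poisson formula for its tail and Stirling's formula give

$$\bar G^*(1)\ge P(Y_{j+1}>1.1L)\ge e^{-1.1L}\frac{(1.1L)^j}{j!}=\exp\big\{L\big(-1.1+0.025(1+\log44)+o(1)\big)\big\}.$$

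This exceeds $e^{-0.99L}$ for large $L$, contradicting (D.1).

The posterior mode minimizes $(u-t)^2/2+\beta|t|^\nu$ over $t$. If $u^2<2\beta$, comparison with $t=0$ shows that every minimizer has $|t|<1$. When $b^2<1.1$, the proportion of nonzero entries with $u_i^2<2.2L$ tends to one in probability. The risk is therefore at least $(1-o(1))\|\theta\|^2$. Letting $b^2$ increase to $1.1$ proves part (b). ∎
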